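\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{Counting points of maximal multiplicity on hyperbolicity cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A three-dimensional spectrahedron defined by matrices of size $d$ has at most
$\binom{d+1}{3}$ nodes. We show that this bound fails for hyperbolicity cones of
degree $d$, already for $d=6$, and by a constant factor for large $d$. We also show
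that a hyperbolic cubic in $2m+1$ variables can attain its maximal multiplicity in
$2^m-1$ isolated points, each of algebraic degree $2^m-1$.
\end{abstract}

\maketitle

\section*{Introduction}

The matrices of smallest rank in a spectrahedron are often the points one is looking
for. On the elliptope, for instance, they are the cuts of a graph. The corresponding
points of a hyperbolicity cone are those of maximal multiplicity. Naldi and Plaumann
\cite[Prop.~6]{NP} proved that they fill out connected components of a real algebraic
set, and deduced an exact algorithm for finding them which needs no determinantal
representation.

This paper asks how many such points there can be. In particular, \emph{can a
hyperbolicity cone have more isolated points of maximal multiplicity than any
spectrahedron of the same dimension and degree?}

For determinants in four variables there is a classical bound. The symmetric
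$d\times d$ matrices of corank at least two form a variety of degree $\binom{d+1}{3}$
\cite{HT}. So if $\rho$ is the number of real nodes of the determinant of a definite
pencil, and $\sigma$ the number of those on the spectrahedron, then
\begin{equation}\label{eq:HT}
\sigma\le\rho\le\binom{d+1}{3}.
\end{equation}
The generic pairs $(\rho,\sigma)$ were classified for quartics by Degtyarev and
Itenberg \cite{DI}, see also \cite{ORSV}, and for quintics by Brysiewicz, Kozhasov and
Kummer \cite{BKK}. In both cases $\sigma$ reaches the bound. Real surfaces with far more
nodes are known \cite{BLS}, but these constructions do not provide hyperbolicity. We
know of no earlier hyperbolic surface that violates \eqref{eq:HT}.

Our results are the following. Let $\rho(d)$ and $\sigma(d)$ be the largest values of
$\rho$ and $\sigma$ among all hyperbolic forms of degree $d$ in four variables. We prove
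(Theorem \ref{thm:real}) that
\[
\binom{d+1}{3}+\frac12\binom{d-1}{3}\;\le\;\rho(d)\;\le\;\binom{d+1}{3}+\binom{d-1}{3}.
\]
Hence the determinantal bound on $\rho$ holds for hyperbolic surfaces exactly when
$d\le3$, and $\rho(4)=11$. For large $d$, most of the nodes in this construction are
not on the cone. Our main result (Theorem \ref{thm:cone}) is that the bound fails on the
cone itself: there are hyperbolicity cones whose points of maximal multiplicity are
\[
\frac{5}{28}\,d^3-O(d^{9/4})\;\sim\;\frac{15}{14}\binom{d+1}{3}
\]
nodes. The first failure occurs in degree five or six, since $\sigma(4)=10$ and
$\sigma(6)\ge36$ (Example \ref{ex:sextic}). We do not determine $\sigma(5)$, nor the
optimal coefficients of $d^3$.

With more variables the difference becomes exponential. A determinantal cubic has at
most four isolated points of rank one. The elliptope in $n$ variables, the test case in
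\cite{NP}, has about $2^{\sqrt{2n}}$. We construct hyperbolic cubics over $\QQ$ with
about $2^{n/2}$ points of maximal multiplicity, whose algebraic degree is equally large
(Theorem \ref{thm:cubic}). So the output of the algorithm in \cite{NP} must sometimes be
exponential in $n$, even for cubics and even if only one solution is requested.

Section \ref{sec:prelim} fixes the notation and proves a substitution lemma. Section
\ref{sec:real} treats real nodes, and Section \ref{sec:cone} treats nodes on the cone.
Both end with an example of small degree. Section \ref{sec:cubic} is devoted to cubics.

\section{Preliminaries}\label{sec:prelim}

We always take $e=(1,0,\dots,0)$ and write points of $\RR^n$ as $(t,w)$. A form $f$ of
degree $d$ with $f(e)>0$ is \emph{hyperbolic} if $f(\cdot,w)$ has only real roots for
all $w\in\RR^{n-1}$. It is \emph{strictly hyperbolic} if these roots are simple for
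$w\ne0$. The hyperbolicity cone $\Lambda_+$ consists of the points $(t,w)$ for which $t$
is at least the largest root of $f(\cdot,w)$.

The \emph{multiplicity} of $(t,w)$ is that of $t$ as a root of $f(\cdot,w)$. It equals
the order of vanishing of $f$ at this point, and the lowest homogeneous part of $f$ there
is again hyperbolic with respect to $e$ \cite[Lemma 3.42]{ABG}. We write
$\Max(f)\subset\PP^{n-1}(\RR)$ for the set of rays of $\Lambda_+$ of largest
multiplicity. When the standard section of \cite{NP} is a base of $\Lambda_+$, this is
the solution set of Problem~(1) in that paper.

For $n=4$, a \emph{node} is a point of $\PP^3$ where $f$ has a double point whose
Hessian, in an affine chart, is nondegenerate. Let $\rho(f)$ be the number of real nodes
and $\sigma(f)$ the number of those on $\Lambda_+$. Their maxima over hyperbolic forms of
degree $d$ are $\rho(d)$ and $\sigma(d)$. Other singularities are allowed, but are not
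counted. If $f=\det A$ with $A(e)\succ0$, a real node is an isolated point of the complex
locus where $A$ has corank at least two. B\'ezout's theorem then gives \eqref{eq:HT}.

We will repeatedly substitute a large multiple $G/\mu$ of a strictly hyperbolic
polynomial for $t$. The next lemma describes the roots of the result.

\begin{lemma}\label{lem:cluster}
Let $F(t,w)$ be a real polynomial, monic of degree $p$ in $t$. Let $G(s,\omega)$ and the
entries of $W(s,\omega)$ be polynomials in $s$ whose coefficients are real analytic in
parameters $\omega$. Let $s_0$ be a simple real root of $G(\cdot,\omega_0)$, and let
$S(c,\omega)$ be the solution of $G(S,\omega)=c$ near $s_0$. For $(\mu,\omega)$ near
$(0,\omega_0)$ and $t$ in a fixed large disc, there is a unique factorization
\[
F\bigl(t,W(S(\mu t,\omega),\omega)\bigr)=\mathrm{unit}\cdot F_\mu(t,\omega)
\]
with $F_\mu$ monic of degree $p$ in $t$. Its coefficients are real analytic in
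$(\mu,\omega)$, and $F_0(t,\omega)=F(t,W(S(0,\omega),\omega))$.

For small $\mu>0$, the map $t\mapsto S(\mu t,\omega)$ sends the roots of $F_\mu$ to $p$
roots of $F(G/\mu,W)$ near $s_0$. It preserves multiplicities, sends real roots to real
roots and nonreal roots to nonreal roots, and is increasing if
$\partial_sG(s_0,\omega_0)>0$.
\end{lemma}

\begin{proof}
Take a disc centered at $0$ that contains the roots of $F(\cdot,W(s_0,\omega_0))$ and
apply the Weierstrass preparation theorem. For small $\mu>0$, the map
$t\mapsto S(\mu t,\omega)$ is a conformal embedding of the disc which commutes with
conjugation. Its inverse is $s\mapsto G(s,\omega)/\mu$.
\end{proof}

We call these $p$ roots the \emph{cluster} of $s_0$. By uniqueness, the lemma holds
uniformly for $\omega$ in a compact set. In particular, on a compact set where $F_0$ has
only simple real roots, so does the cluster for all small $\mu$. In our applications
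$G(\cdot,\omega)$ will have only simple real roots, and for reasons of degree the clusters
will contain all roots of $F(G/\mu,W)$.

\section{Real nodes}\label{sec:real}

Let $T_d$ be the Chebyshev polynomial, $T_d(\cos\theta)=\cos d\theta$. Its use for
producing nodes goes back to Chmutov \cite{Chm}. We need an analogue of $T_d$ on the
sphere. It comes from the same kind of perturbation that Kozhasov \cite{Koz} uses to
obtain forms with many real critical points, with the extremal values made equal.

\begin{lemma}\label{lem:sphere}
For $d\ge2$ there is a ternary form $h$ of degree $d$ with $|h|\le1$ on the unit sphere
and the following property. The values $\pm1$ are taken at $M_\pm$ points of the sphere,
all of them nondegenerate critical points, where $M_++M_-=d^2-d+2$ and $M_-\ge M_+$.
\end{lemma}

\begin{proof}
Let $a(x)$ be a polynomial near $T_d$, of degree $d$ and of the same parity, and put
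$\phi(x)=|a(x)|+\eps(1-x^2)^{d/2}$. For small $\eps$, the function $\phi$ has a
nondegenerate local maximum near $x_j=\cos(j\pi/d)$ for each $0<j<d$. We require that
these maxima and $a(1)$ be equal to $1$. By parity, these are $\lfloor d/2\rfloor+1$
equations in as many coefficients. Their derivative in $a$ at $(a,\eps)=(T_d,0)$ is, up
to signs, evaluation at $x_0,\dots,x_{\lfloor d/2\rfloor}$, which is invertible. So they
have a solution for small $\eps>0$. Then $\phi<1$ on $[-1,1]$, except at the $d-1$ local
maxima and at $\pm1$.

Let $h$ be the form of degree $d$ that equals $a(x)+\eps\re(y+iz)^d$ on the sphere. In
cylindrical coordinates, $h=a(x)+\eps(1-x^2)^{d/2}\cos d\theta$. On a circle near
$x=x_j$ it takes the value $(-1)^j$ at $d$ nondegenerate extrema. The two poles are
nondegenerate extrema because $a'(\pm1)\ne0$. Thus $M_++M_-=d(d-1)+2$. The difference
$M_--M_+$ is $0$ for odd $d$ and $d-2$ for even $d$.
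\end{proof}

The upper bounds below use a standard consequence of Hodge theory, see
\cite[Prop.~2.1]{BDIM}. If $X$ is a smooth real projective surface, the intersection
form on the conjugation invariant part of $H_2(X(\CC);\RR)$ has negative index
\begin{equation}\label{eq:index}
\tfrac12\bigl(h^{1,1}(X)+\chi(X(\RR))\bigr)-1 .
\end{equation}
Bounding real double points by such inequalities is classical; see \cite{Kh}.

\begin{theorem}\label{thm:real}
For $d\ge2$ we have
\[
\binom{d+1}{3}+\frac12\binom{d-1}{3}\le\rho(d)\le\binom{d+1}{3}+\binom{d-1}{3}.
\]
For $d\ge4$, the number $\sigma(d)$ is strictly smaller than the right-hand side. In
particular, $\rho(4)=11$ and $\sigma(4)=10$.
\end{theorem}

\begin{proof}
Let $r^2=x^2+y^2+z^2$ and $f=r^dT_d(t/r)-h(x,y,z)$, with $h$ as in Lemma
\ref{lem:sphere}. Since $T_d-c$ has only real roots for $|c|\le1$, the form $f$ is
hyperbolic. The polynomial $T_d+1$ has $\lfloor d/2\rfloor$ double roots, and $T_d-1$ has
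$\lfloor(d-1)/2\rfloor$. Each double root, together with a point of the sphere where $h$
takes the corresponding value, gives a node. After identifying antipodes we get
\[
\rho(f)=\frac12\Bigl(\Bigl\lfloor\frac d2\Bigr\rfloor M_-+\Bigl\lfloor\frac{d-1}2\Bigr\rfloor M_+\Bigr)
\ge\frac{(d-1)(d^2-d+2)}4=\binom{d+1}{3}+\frac12\binom{d-1}{3}.
\]

Now let $f$ be any hyperbolic form of degree $d$. It is a limit of strictly hyperbolic
forms \cite{Nuij}, and these form an open set. So we can choose a strictly hyperbolic
$\tilde f$ near $f$ that defines a smooth complex surface $X$. The real part of $X$ is a
$d$-sheeted covering of $\PP^2(\RR)$, so its Euler characteristic is $d$. As
$h^{1,1}(X)=d(2d^2-6d+7)/3$, the index \eqref{eq:index} equals
$\binom{d+1}{3}+\binom{d-1}{3}$.

Near a real node of $f$, the Morse lemma gives real analytic coordinates in which
$\pm\tilde f=u_0^2-u_1^2-u_2^2-c$ with $c\ne0$. The quadratic part is positive in the
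direction of $e$. On the line through $e$ and the critical point, $\tilde f$ has two real
roots near that point, so $c>0$. The points of $X$ with $u_0$ real and $u_1,u_2$
imaginary form a vanishing sphere $\delta$, with $\delta^2=-2$. Conjugation acts on
$\delta$ by a rotation, so its class is invariant. The spheres of different nodes are
disjoint. They therefore span a negative definite invariant subspace of dimension
$\rho(f)$, which proves the upper bound.

For $d\ge4$, the two largest roots of $\tilde f$ sweep out disjoint spheres
$S_1,S_2\subset X(\RR)$. Orient them by projection to the sphere $|w|=1$. Their classes
are invariant, with $S_i^2=-2$. If a node lies on $\Lambda_+$, its sphere $\delta$ meets
each $S_i$ transversally in one point. In the local coordinates the two sheets are
oriented alike by $(u_1,u_2)$. Hence the sign
$\kappa=(\delta\cdot S_1)(\delta\cdot S_2)$ is the same for all such nodes. The class
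$S_1-\kappa S_2$ has square $-4$ and is orthogonal to their spheres, so $\sigma(f)+1$ is
at most the index. Finally, $\sigma(4)\ge10$ by \cite{DI}.
\end{proof}

\begin{example}[A quartic with eleven nodes]
Let
\begin{align*}
f&=t^4-2t^2(x^2+y^2+z^2)+3(x^2y^2+y^2z^2+z^2x^2)\\
&=(t^2-r^2)^2-\tfrac12\bigl((x^2-y^2)^2+(y^2-z^2)^2+(z^2-x^2)^2\bigr).
\end{align*}
As a polynomial in $t^2$, it has real roots by the second expression, and they are
nonnegative by the first. So $f$ is hyperbolic. It has eight nodes
$(\sqrt3:\pm1:\pm1:\pm1)$ on the cone, and three more at the coordinate points of the
plane $t=0$. \hfill$\blacksquare$
\end{example}

\section{Nodes on the cone}\label{sec:cone}

A double cover of space doubles the nodes of a surface, and it adds a node wherever the
branch locus touches the surface. This device is due to Segre \cite{Seg}. Related
covers were used for zeros of nonnegative ternary forms in \cite{CLR} and
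\cite[Lemma 3.6]{BDIM}. We have to iterate it so that the result is hyperbolic and all
nodes lie between the two largest roots.

To do so, we let these two roots be nonreal over a small region, the hole. The branch
locus touches the rim of the hole many times, and it cuts off all of the hole except a
small piece, which is used in the next step. The last step removes the hole altogether.

We first describe this in the plane. Let $\Delta(y,x)$ be real analytic on an open set
$U\subset\RR^2$, with $K=\{\Delta\le0\}$ compact. A \emph{pinch} is a zero of $\Delta$
that is a nondegenerate local minimum. The \emph{hole} $\Omega$ is the set $K$ with the
pinches removed. We say that $\Delta$ has \emph{type $N$} if
\begin{itemize}
\item it has exactly $N$ pinches, and its gradient is nonzero at all other zeros;
\item the projection $x(\Omega)$ lies in a bounded open interval $I$, and no pinch has
its $x$-coordinate in $\overline I$.
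\end{itemize}
The second condition is void if the hole is empty.

\begin{lemma}\label{lem:fold}
Let $\Delta$ have type $N$ and a nonempty hole, and let $k\ge4$ be even.
\begin{enumerate}
\item There is $\gamma\in\RR[x]$ of degree at most $k$ such that
$\Delta(v^2+\gamma(x),x)$ has type $2N+k/2-2$ as a function of $(v,x)$. We may prescribe
whether its hole is empty or not.
\item Let $\Delta_\eps$ be an analytic family, with any number of parameters, such that
$\Delta_0=\Delta$ and each pinch of $\Delta$ deforms to a pinch of $\Delta_\eps$. After
shrinking $U$, statement {\rm(1)} holds for all small $\eps$, with $\gamma$ analytic in
$\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in x(\Omega)$ put $\psi(x)=\max\{y:(y,x)\in\Omega\}$. Let $(y^*,x^*)$ be a point
of $\Omega$ with largest $y$. There $\partial_y\Delta>0$. Hence $\psi$ is analytic near
$x^*$, and near $(y^*,x^*)$ the function $\Delta$ is a positive multiple of $y-\psi(x)$.

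Put $l=k/2-2$. Choose distinct points $x_0,\dots,x_l$ near $x^*$, and let
$\pi=\prod_{i=0}^l(x-x_i)$. Let $\tilde\psi$ be the polynomial of degree at most $2l+1$
that agrees with $\psi$ to first order at each $x_i$. Let $q$ be a quadratic polynomial
that is positive on $I$ and negative outside $\overline I$. Define
\[
\gamma=\tilde\psi+\lambda\,q\,\pi^2+\delta\,\frac{\pi^2}{(x-x_0)^2}.
\]
First let $\delta=0$. The quotient $(\psi-\tilde\psi)/(q\pi^2)$ is bounded on
$x(\Omega)$. So for large $\lambda$, the difference $\gamma-\psi$ is positive on
$x(\Omega)$, except for zeros of order exactly two at the $x_i$. Also, $q\pi^2<0$ at the
pinches, so for large $\lambda$ all pinches satisfy $y>\gamma(x)$. Now take $\delta\ne0$
small. The double zeros $x_1,\dots,x_l$ remain. The zero $x_0$ disappears if $\delta>0$,
and it splits into two simple zeros if $\delta<0$.

The map $(v,x)\mapsto(v^2+\gamma(x),x)$ is proper, and it is an unramified double cover
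of the region $y>\gamma(x)$. Thus each old pinch gives two new ones. Near $(0,x_i)$ the
new function is a positive multiple of $v^2+\gamma(x)-\psi(x)$. This gives $l$ further
pinches, and for $\delta<0$ a small hole with smooth boundary around $(0,x_0)$. Everywhere
else the new function is positive. This proves (1).

For (2), shrink $U$ so that $\Delta_\eps>0$ on its boundary. Near $x^*$, the function
$\psi$ depends analytically on $\eps$, and hence so does $\tilde\psi$. Keep
$x_i,q,\lambda,\delta$ fixed. The double zeros at $x_1,\dots,x_l$ persist by
construction, the old pinches persist by assumption, and all other conditions are open.
\end{proof}

Next we attach surfaces to such functions. Let $a,b$ be positive even integers and
$d=pa$ with $p\ge2$. Let $F(t,y,x,z)$ be homogeneous of degree $d$ for the weights
$(a,b,1,1)$, with a positive coefficient of $t^p$, which we normalize to $1$. Call
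$(y,x,z)$ and $(\lambda^by,\lambda x,\lambda z)$ \emph{equivalent} for
$\lambda\in\RR\setminus\{0\}$. The roots of $F$ over these two points differ by the
positive factor $\lambda^a$. We identify $(y,x)\in\RR^2$ with $(y,x,1)$.

We call $F$ a \emph{model of type $(a,b;N)$} if there is a function $\Delta$ of type $N$,
with $U$ and $K$ as above, such that the following hold.
\begin{itemize}
\item[(M1)] If $(y,x,z)\ne0$ is not equivalent to a point of $K$, then $F(\cdot,y,x,z)$
has $p$ simple real roots.
\item[(M2)] Over $U$ we have $F=((t-\tau)^2-\Delta)R$ with $\tau$ analytic. The roots of
$R$ are real, simple, and smaller than the real parts of the other two roots.
\end{itemize}
The pinches of $\Delta$ correspond to the real nod es of $F$, and at each of them the two
largest roots meet. For $d$ divisible by $4$, the homogenization of
\begin{equation}\label{eq:start}
t^2-y^2-(x^2-1)\prod_{i=2}^{d/2}(x-i)^2
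\end{equation}
is a model of type $(d/2,d/2;d/2-1)$ with a nonempty hole.

The main step halves both weights. It consists of two double covers. The second one is
branched along a surface that is almost parallel to the $t$-axis, and it changes the
direction of hyperbolicity.

\begin{proposition}\label{prop:double}
Suppose there is a model of type $(k,k;N)$ with a nonempty hole, where $4$ divides $k$.
Then there is a model of the same degree and of type $(k/2,\,k/2;\,4N+3k/2-6)$. We may
prescribe whether its hole is empty or not.
\end{proposition}

\begin{proof}
Let $F$ be the given model. All polynomials obtained from Lemma \ref{lem:fold} are
homogenized to degree $k$ in $x,z$. Part (1) of that lemma gives $\gamma_1$ such that
\[
F_1(t,s,x,z)=F(t,\,s^2+\gamma_1,\,x,z)
\]
is a model of type $(k,k/2;N_1)$ with a nonempty hole, where $N_1=2N+k/2-2$. Denote its
function by $\Delta_1$, and put $K_1=\{\Delta_1\le0\}$. Let $\beta=(x^2+z^2)^{k/4}$. We
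will take
\[
F_2(s,v,x,z)=F_1(G/\mu,\,s,\,x,z),\qquad G=\eta s^2+\beta s-v^2-\gamma_2,
\]
with $0<\mu\ll\eta\ll1$. This is homogeneous for the weights $(k/2,k/2,1,1)$. Its
coefficient of $s^{2p}$ is $F_1(\eta/\mu,1,0,0)$, which is positive.

We begin with the choice of $\gamma_2$. In the chart $z=1$, let
\[
S_\eta(c,x)=\frac{2c}{\beta+\sqrt{\beta^2+4\eta c}} .
\]
This solves $\eta s^2+\beta s=c$. It is the larger solution for $\eta>0$, and it equals
$c/\beta$ for $\eta=0$. Apply Lemma \ref{lem:cluster} to this root, with parameters
$(c,x,\eta)$. The two factors in (M2) have no common root, so they deform analytically.
For small $(\eta,\mu)$ and $(c/\beta,x)$ near $K_1$, we obtain
\begin{equation}\label{eq:weier}
F_1\bigl(t,S_\eta(c+\mu t,x),x,1\bigr)=\mathrm{unit}\cdot
\bigl((t-\tau_{\eta\mu})^2-\Delta_{\eta\mu}(c,x)\bigr)R_{\eta\mu}.
\end{equation}
Here $\Delta_{00}(c,x)=\Delta_1(c/\beta,x)$ has type $N_1$. The left-hand side is $F_1$
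written in other coordinates. So its nodes persist, and with them the pinches of
$\Delta_{\eta\mu}$. By Lemma \ref{lem:fold}(2), there is $\gamma_2$, analytic in
$(\eta,\mu)$, such that
\[
D_{\eta\mu}(v,x)=\Delta_{\eta\mu}\bigl(v^2+\gamma_2(x),x\bigr)
\]
has type $2N_1+k/2-2=4N+3k/2-6$, with the hole empty or not as prescribed.

Now fix a small $\eta>0$ and consider $G$ at $\mu=0$. Its discriminant
$\beta^2+4\eta(v^2+\gamma_2)$ is positive for $(v,x,z)\ne0$, so it has two real roots
$s_-<s_+$. The points $(s_\pm,x,z)$ are nonzero, because $s_\pm=\pm|v|/\sqrt\eta$ when
$x=z=0$. In the chart $z=1$ we have $s_-<-1/(2\eta)$, so $(s_-,x)\notin K_1$. Moreover,
$(s_+,x)\in K_1$ exactly when $D_{\eta0}(v,x)\le0$.

Apply Lemma \ref{lem:cluster} over the unit sphere in $(v,x,z)$, including $\mu$ among
the parameters of $G$, and take $\mu$ small. The two clusters contain all $2p$ roots of
$F_2$. The cluster of $s_-$ is real and simple everywhere. The same holds for $s_+$
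outside a small neighborhood of $\{D_{\eta0}\le0\}$. In that neighborhood, the cluster of
$s_+$ is given by \eqref{eq:weier} with $c=v^2+\gamma_2(x)$.

The map $t\mapsto s$ is increasing, and after rescaling it tends to an affine map as
$\mu\to0$. So the images $s_1,s_2$ of $\tau_{\eta\mu}\pm\sqrt{D_{\eta\mu}}$ are the two
roots of largest real part. The divided difference of the map at these two points is real
analytic and nonzero. Hence $(s_1-s_2)^2/4$ is a positive analytic multiple of
$D_{\eta\mu}$. This proves (M1) and (M2) for $F_2$.
\end{proof}

It remains to return to ordinary forms. Each node then has $k^2$ preimages, and all of
them must lie on the cone.

\begin{proposition}\label{prop:unweight}
Suppose there is a model of degree $d$ and type $(k,k;N)$ with an empty hole. Then there
is a hyperbolic form of degree $d$ in four variables whose real singular points are
exactly $k^2N$ nodes, all on the hyperbolicity cone.
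\end{proposition}

\begin{proof}
In the variables $(s,v,x,z)$, put $r^2=v^2+x^2+z^2$ and $Q=s^2-r^2$. Let
\[
G=Q\prod_{j=2}^{k/2}\Bigl(s^2-\frac{r^2}{j}\Bigr)+\eps\prod_{j=1}^{k}(v-jz),
\qquad H=\prod_{j=1}^{k/2}\bigl(Q-j\delta r^2\bigr),
\]
with $0<\delta\ll\eps\ll1$. Then $G$ is strictly hyperbolic. In the plane $x=0$, it meets
the conic $Q=0$ transversally in the $2k$ real points cut out by the lines $v=jz$. These
points have $z\ne0$ and lie on the hyperbolicity cone of $G$. The same holds for each of
the nearby conics that make up $H$. Thus $G=H=x=0$ has $k^2$ transversal real solutions
on the cone of $G$, all with $z\ne0$. By B\'ezout's theorem it has no other solutions.

Let $F$ be the model and put $W=(\lambda H,\lambda x,z)$. By the above, $W\ne0$ on the
surface $G=0$. The point $W$ is equivalent to a pinch $(y_i,x_i)$ exactly when
\[
H=y_iz^k/\lambda,\qquad x=x_iz/\lambda .
\]
Fix $\lambda$ large. Then, for each $i$, these equations again have exactly $k^2$
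solutions on $G=0$, all transversal, real and on the cone of $G$.

Let $f=F(G/\mu,W)$ with $\mu>0$ small. By Lemma \ref{lem:cluster} and (M1), its clusters
are real and simple outside small neighborhoods of these $k^2N$ points. Represent such a
point so that $s$ is the largest root of $G$; then $\partial_sG>0$. By (M2), we have
$F_\mu=((t-\tau_\mu)^2-\Delta_\mu)R_\mu$ nearby. By transversality, $\Delta_0$ has a pinch
at this point, as a function on the sphere $r=1$.

Transversality also gives a nearby solution of the two equations above together with
$G=\mu\,\tau(y_i,x_i)z^k$. This solution maps to a node of $F$, so $f$ is singular there.
Hence the nondegenerate local minimum of $\Delta_\mu$ is still zero. So the two largest
roots of $f$ are real in this neighborhood, and they meet in exactly one point, which is
a node.
\end{proof}

\begin{theorem}\label{thm:cone}
Let $d=2^{j+1}k$ with $j\ge1$ and $k\ge2$ even. There is a hyperbolic form $f$ of degree
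$d$ in four variables whose real singular points are exactly
\begin{equation}\label{eq:count}
\frac{5}{28}\,d^3-\frac34\,d^2-\frac37\,k^3+2k^2
\end{equation}
nodes, all on the hyperbolicity cone. For every large $d$ there is a hyperbolic form $f$
of degree $d$ such that $\Max(f)$ consists of $\frac5{28}d^3-O(d^{9/4})$ nodes. In
particular, $\sigma(d)>\binom{d+1}{3}$ for all large $d$.
\end{theorem}

\begin{proof}
Put $k_i=d/2^{i+1}$. Start from \eqref{eq:start} and apply Proposition \ref{prop:double}
$j$ times, removing the hole the last time. This gives models of type $(k_i,k_i;N_i)$
with
\[
k_0^2N_0=k_0^3-k_0^2,\qquad k_{i+1}^2N_{i+1}=k_i^2N_i+\tfrac38k_i^3-\tfrac32k_i^2 .
\]
Summing, we get $k^2N_j=k_0^3-k_0^2+\frac37(k_0^3-k^3)-2(k_0^2-k^2)$, which is
\eqref{eq:count}. Now apply Proposition \ref{prop:unweight}.

For arbitrary large $d$, choose $j$ with $2^j\le d^{1/4}<2^{j+1}$, and let $d'$ be the
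largest multiple of $2^{j+2}$ not exceeding $d$. For $d'$ we have $k=O(d^{3/4})$, so
\eqref{eq:count} is $\frac5{28}d^3-O(d^{9/4})$. The resulting form has no nonzero real
point of multiplicity $d'$, so its cone contains no line. Multiply the form by $d-d'$
linear forms that are positive on $\Lambda_+\setminus\{0\}$. This changes neither the
cone nor the singularities on it.
\end{proof}

For $d=64$ and $k=4$, the number \eqref{eq:count} is $43744$, while
$\binom{65}{3}=43680$. A separate construction gives a much smaller degree.

\begin{example}[A sextic with $36$ nodes on its cone]\label{ex:sextic}
In affine coordinates, with $e$ at the origin and $r^2=x^2+y^2+z^2$, let
\begin{align*}
g_c&=c-r^2+2xyz,\\
h_a&=\tfrac32+T_6(x)+T_6(y)+T_6(z)+a_0+a_1r^2+a_2r^4 .
\end{align*}
Since $27(xyz)^2\le r^6$, the homogenization of $g_c$ is strictly hyperbolic for $0<c<1$.
The surface $g_1=0$ is the Cayley cubic. It contains the boundary of the elliptope, which
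is parametrized by $(\cos\alpha,\cos\beta,\cos(\alpha+\beta))$. On this boundary,
\[
2h_0=|1+e^{6i\alpha}+e^{-6i\beta}|^2 .
\]
The zeros are given by $6\alpha\equiv6\beta\equiv\pm2\pi/3$. They are $72/2=36$ smooth
points of the cubic, and they are nondegenerate minima. At the real points of the cubic
outside the elliptope we have $|x|,|y|,|z|\ge1$, so $h_0>0$. The leading form of $h_0$ is
positive as well.

Both $g_c$ and $h_a$ are invariant under permutations and even sign changes of $x,y,z$.
The zeros form three orbits, represented by $\alpha=\beta=\pi/9,\ 4\pi/9,\ 7\pi/9$. On
these orbits, $r^2=1+\cos2\alpha+\cos^22\alpha$ takes three different values.

Let $f$ be the homogenization of $g_c^2-\mu^2h_a$. Near the $36$ points, apply Lemma
\ref{lem:cluster} with $F=t^2-w$, $G=g_c$ and $W=h_a$, over the sphere $r=1$. For
$(a,c,\mu)$ near $(0,1,0)$, the discriminant of $F_\mu$ has a nondegenerate local minimum
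near each point. The minimal values are constant along orbits. Their derivatives in $a$
are positive multiples of $(1,r^2,r^4)$. So the implicit function theorem gives
$a=a(c,\mu)$ for which all the minimal values vanish.

Fix $c<1$ close to $1$, and then take $\mu>0$ small. Away from the $36$ points we have
$h_a>0$ on $g_c=0$, so the clusters there are real and simple. Therefore $f$ is
hyperbolic, and $\Max(f)$ consists of $36>\binom73$ nodes. \hfill$\blacksquare$
\end{example}

\section{Cubics}\label{sec:cubic}

Let $P(w)$ be a positive definite quadratic form and $q(w)$ a cubic form. It is well
known, see \cite{Sau}, that
\begin{equation}\label{eq:cubic}
f=t^3-3P(w)\,t+2q(w)
\end{equation}
is hyperbolic if and only if $q\le1$ on the ellipsoid $P=1$. Since
$t^3-3t+2=(t-1)^2(t+2)$, the points of multiplicity two on the cone are then the points
$(1:w)$ with $P(w)=q(w)=1$. So we are asking for cubic forms with many global maxima on a
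sphere. For two and three variables, these maxima were described by Ivanova and
Hildebrand \cite{IH}.

For any cubic in $n$ variables, the points of multiplicity at least two are defined by
quadrics. By \cite{Mil} and \cite[Prop.~6]{NP}, the set $\Max(f)$ for a cubic
\eqref{eq:cubic} therefore has at most $2\cdot3^{n-2}$ connected components. For a
determinantal cubic, the points of rank one correspond to the real common zeros of plane
conics, so at most four are isolated. We show that without a determinantal representation
the growth is indeed exponential.

In the next lemma, indices are taken modulo $m$. For $\alpha\in\RR^m$ we write
$\beta_j=(2\alpha_j+\alpha_{j-1})/3$.

\begin{lemma}\label{lem:weights}
There are positive rational numbers $\alpha_1,\dots,\alpha_m$ with sum $1$ such that
\[
\sum_j\alpha_jr_j^2r_{j+1}\le1\qquad\text{for all $r\in\RR_{\ge0}^m$ with }\sum_j\beta_jr_j^2=1,
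\]
with equality only for $r=(1,\dots,1)$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the semialgebraic set of positive real vectors $\alpha$ with sum $1$
that have this property. It suffices to show $\dim\mathcal A=m-1$, since $\mathcal A$
then has interior points in the simplex.

For $c\in\RR^m_{>0}$, let $M(c)>0$ be the maximum of $\sum c_ju_j^2u_{j+1}$ on the unit
sphere. It is attained at some $u\ge0$, and every such $u$ satisfies
\begin{equation}\label{eq:lagrange}
2c_ju_ju_{j+1}+c_{j-1}u_{j-1}^2=3M(c)\,u_j .
\end{equation}
Thus $u_j=0$ implies $u_{j-1}=0$, and so all $u_j$ are positive.

The function $M$ is convex, hence differentiable at almost every $c$. Fix such a $c$. For
every maximizer $u\ge0$, the vector $(u_j^2u_{j+1})_j$ is a subgradient of $M$, so it is
the gradient. Therefore $\alpha_j=c_ju_j^2u_{j+1}/M(c)$ does not depend on $u$.
Multiplying \eqref{eq:lagrange} by $u_j$ gives $u_j^2=\beta_j$, so the nonnegative
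maximizer is unique. Rescaling the $j$-th variable by $\sqrt{\beta_j}$ now shows that
$\alpha\in\mathcal A$. Moreover,
\[
c_j=M(c)\,\frac{\alpha_j}{\beta_j\sqrt{\beta_{j+1}}} .
\]
So almost every $c$ lies in the image of a semialgebraic map defined on
$\RR_{>0}\times\mathcal A$. Hence $\dim\mathcal A=m-1$.
\end{proof}

\begin{theorem}\label{thm:cubic}
For every $m\ge1$ there is a hyperbolic cubic $f$ in $2m+1$ variables, with rational
coefficients, such that $\Max(f)$ consists of exactly $2^m-1$ points. The coordinate
field of each of these points has degree $2^m-1$ over $\QQ$.
\end{theorem}

\begin{proof}
Identify $\RR^{2m}$ with $\CC^m$. Let $\zeta=(3+4i)/5$, and put $z_{m+1}=\zeta z_1$. With
$\alpha$ as in Lemma \ref{lem:weights}, define $f$ by \eqref{eq:cubic}, where
\[
P=\sum_{j=1}^m\beta_j|z_j|^2,\qquad q=\sum_{j=1}^m\alpha_j\re\bigl(z_j^2\,\overline{z_{j+1}}\bigr).
\]
On $P=1$ we have $q\le\sum\alpha_j|z_j|^2|z_{j+1}|\le1$, so $f$ is hyperbolic. Equality
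holds exactly when $|z_j|=1$ and $z_{j+1}=z_j^2$ for all $j$. There are no points of
multiplicity three. Hence
\[
\Max(f)=\bigl\{(1:\xi:\xi^2:\xi^4:\dots:\xi^{2^{m-1}})\ :\ \xi^{2^m-1}=\zeta\bigr\},
\]
where each complex entry stands for two real coordinates.

We have $\zeta=(2+i)/(2-i)$. The polynomial $(2-i)X^{2^m-1}-(2+i)$ is irreducible over
$\QQ(i)$, by Eisenstein's criterion at the prime $2+i$ of $\ZZ[i]$. Let $L$ be the field
generated by the real and imaginary parts of $\xi$. It is real, and $L(i)=\QQ(i,\xi)$
because $\bar\xi=1/\xi$. Thus $[L:\QQ]=[\QQ(i,\xi):\QQ(i)]=2^m-1$.
\end{proof}

Consequently, a rational univariate representation over $\QQ$ that encodes any point of
$\Max(f)$ has degree at least $2^m-1$. This is a lower bound in terms of the number of
variables. It says nothing about bit complexity, since Lemma \ref{lem:weights} does not
control the size of the coefficients.

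\end{document}
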